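# Imitation from Noisy Observations and its Sample Complexity for Every f-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imitation learning is often posed as minimizing an $f$-divergence between the observations of an agent and those of an expert. If the expert has a different body, the minimum is usually positive, and the agent may have to cross regions about which the demonstrations say nothing. We determine how many samples this costs in an unknown Markov decision process, given a finite model class with no further structure. For every $f$-divergence and every unbounded observation model, we compute the logarithm of the minimax sample complexity to first order in the horizon $H$, up to an additive $O(\ln H)$. The observation model enters through a single number, which we call its visibility. For positive visibility, the complexity is polynomial for the $\chi^2$-divergence, $\exp(\Theta(\sqrt H))$ for the reverse KL divergence, and $\exp(\Theta(H))$ for the Jensen-Shannon divergence, total variation and the forward KL divergence. For zero visibility, it is exponential for every divergence. The upper bounds are attained by an actor-critic method that solves polynomially many regression problems. The lower bounds hold even if the expert's distribution is known exactly.

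## 1 Introduction

Many methods for imitation learning train a discriminator to tell the agent from the expert and use its output as a reward. Depending on the details, they minimize the Jensen-Shannon divergence (Ho and Ermon, 2016), the reverse Kullback-Leibler (KL) divergence (Fu et al., 2018), or another $f$-divergence (Ke et al., 2019; Ghasemipour et al., 2020). Arenz and Neumann (2020) gave a general formulation, in which the expert is seen through a known, noisy observation model and need not act in the agent's Markov decision process (MDP). They point out that the divergence matters when the expert cannot be matched, and they favor the reverse KL because it keeps the agent near the demonstrations. Their analysis assumes exact discriminators and concerns stationary points. It leaves open whether the global optimum can be learned from a reasonable amount of data, and for which divergences.

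The obstacle is exploration. An expert that can be matched, and whose states are visible, leads the agent through the MDP one step at a time (Sun et al., 2019). When the expert cannot be matched, the best policy may leave the demonstrations and rejoin them much later. The divergence limits how long such a detour can be, and the observation noise determines how much of it is seen.

We show that these two effects determine the sample complexity. Let $A$ be the number of actions, $D$ a bound on the optimal divergence, $\epsilon$ the accuracy, and $\alpha\in[0,1]$ the visibility of the observation model. Table 1 lists special cases of our main result, Theorem 1.

| Divergence | $\ln(\text{minimax number of samples})$ |
|---|---|
| $\chi^2$, $\alpha>0$ | $O(\ln H)$ |
| reverse KL, $\alpha>0$ | $\sim\sqrt{2HD\ln A/(\alpha\epsilon)}$ |
| Jensen-Shannon, Hellinger, total variation, forward KL, $\alpha>0$ | $\sim H\ln A\cdot\ln\min\{1/\epsilon,\ 1+y_D/(\alpha\epsilon)\}$ |
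| any divergence, $\alpha=0$ | $\sim H\ln A\cdot\ln(1/\epsilon)$ |

*Table 1: Sample complexity as $H\to\infty$. The constant $y_D$ is the largest mass that a distribution with divergence at most $D$ can place outside the expert's support.*

Our contributions are

- a formula for the minimax sample complexity, with the sharp constant in the exponent, and a necessary and sufficient condition for it to be polynomial,
- an algorithm that attains it by regression, without resets to expert states and without structural assumptions on the dynamics, and
- a proof that every unbounded observation model can simulate an erasure channel with nearly the same visibility, which makes the lower bound hold for each observation model separately.

Section 2 defines the problem and reviews earlier work. Section 3 states the main theorem and derives both bounds. Section 4 treats specific divergences and observation models, and Section 5 discusses limitations. Longer proofs are in the appendix.

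## 2 Preliminaries

We first state the learning problem. We then introduce the quantities that describe a divergence and an observation model, and review the policy search method on which we build.

### 2.1 Problem Formulation

The state space $\mathcal S$ and the observation space $\mathcal O$ are countable. There are $A\ge2$ actions, and the discount factor $\gamma$ defines the horizon $H=1/(1-\gamma)$. An *instance* consists of an initial distribution $p_0$, dynamics $P(s'|s,a)$, and an arbitrary expert distribution $q$ on $\mathcal O$. Policies may be randomized and depend on the history. For a known observation model $Z(o|s)$, a policy induces the distributions

$$d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^\pi(s_t=s),\qquad p^\pi(o)=(Zd^\pi)(o)=\sum_s d^\pi(s)Z(o|s).$$

The learner sees its own states. It can draw independent observations from $q$, and it can run episodes of any length from $p_0$. Each expert observation and each episode counts as one sample. We write $\langle p,\phi\rangle=\sum_o p(o)\phi(o)$, and $\mathrm{TV}$ for total variation distance.

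Let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f>0$ elsewhere. All common divergences take this form after adding a linear term. With the usual limits at zero, we define

$$D_f(p\|q)=\sum_o q(o)\,f\Big(\frac{p(o)}{q(o)}\Big).$$

The agent is always the first argument, so the reverse KL corresponds to $f(t)=t\ln t-t+1$. Let

$$\mathcal B_R(q)=\{p: D_f(p\|q)\le R\},\qquad \Delta_R(p)=\inf_{p'\in\mathcal B_R(q)}\mathrm{TV}(p,p'),\qquad D^\star=\inf_\pi D_f(p^\pi\|q).$$

A policy $\hat\pi$ is *successful* if

$$\Delta_{D^\star}(p^{\hat\pi})\le\epsilon. \tag{1}$$

In words, after changing an $\epsilon$-fraction of its observations, it is as close to the expert as the best policy. For total variation, Eq. 1 is the usual bound on the excess divergence. For the reverse KL, some slack of this kind is necessary, because an action that leaves the expert's support with undetectably small probability already has infinite divergence.

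We describe prior knowledge by a finite class $\mathcal M$ that contains the true instance. Fix $f$, $Z$, $A$, $D>0$ and $\epsilon\in(0,1)$. Consider classes with $|\mathcal M|\le2^{H^2}$ in which every instance has a policy with $D_f(p^\pi\|q)\le D$. The *minimax sample complexity* $N^\star(H)$ is the smallest $N\ge1$ such that every such class has a learner that uses at most $N$ samples and succeeds with probability at least $2/3$ on each of its instances. Any larger polynomial could replace $H^2$.

### 2.2 The Price of Leaving the Demonstrations

Define $\psi(t)=f(t)/t$ for $t\ge1$ and $\psi(t)=0$ for $t<1$. This nondecreasing function is the price per unit of the agent's mass at density ratio $t$. We call $f$ *superlinear* if $\psi(\infty)=\infty$. Let

$$y_D=\max\{y\in[0,1]: f(1-y)+y\,\psi(\infty)\le D\},$$

with $0\cdot\infty=0$. Thus $y_D=0$ if $f$ is superlinear, and $y_D>0$ otherwise.

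Let $Y(\kappa)$ be the supremum of $\langle p,\phi\rangle$ over all $p$, $q$ and $0\le\phi\le1$ with $D_f(p\|q)\le D$ and $\langle q,\phi\rangle\le\kappa$. Then

$$\lim_{\kappa\downarrow0}Y(\kappa)\le y_D. \tag{2}$$

Indeed, data processing reduces the claim to Bernoulli distributions. Their divergence is lower semicontinuous in the two parameters, and it equals $f(1-y)+y\psi(\infty)$ at the parameters $(y,0)$.

### 2.3 The Visibility of an Observation Model

Suppose that we see an observation and may name $L$ candidates for the state. The best success probability under the worst finitely supported prior $\lambda$ is

$$\alpha_L=\inf_\lambda\sum_o\ \max_{S\subset\mathcal S,\,|S|\le L}\ \sum_{s\in S}\lambda(s)Z(o|s).$$

The *visibility* of $Z$ is the increasing limit $\alpha=\lim_{L\to\infty}\alpha_L$.

For each $L$ there is a *list decoder* $\Gamma:\mathcal O\times\mathcal S\to[0,1]$ with

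$$\sum_s\Gamma(o,s)\le L\quad\text{for all }o,\qquad \sum_oZ(o|s)\Gamma(o,s)\ge\alpha_L\quad\text{for all }s. \tag{3}$$

This follows from the minimax theorem (Sion, 1958). The first constraint defines a convex set that is compact in the product topology, and the second sum is affine and continuous on it.

We call $Z$ *unbounded* if $\inf_sZ(F|s)=0$ for every finite $F\subset\mathcal O$. This excludes, for example, finite state spaces and sensors that report nothing. We only need it for the lower bound.

### 2.4 Provably Efficient Imitation

Sun et al. (2019) proved a polynomial bound for imitation from observations in large state spaces. They assume noiseless states and an expert from the agent's policy class. Other guarantees depend on structural parameters of the dynamics (Kidambi et al., 2021; Viano et al., 2024). Methods that can reset the agent to given states avoid exploration (Swamy et al., 2023), and have been extended to experts that cannot be matched (Espinosa-Dice et al., 2025).

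Closest to our algorithm is the work of Song et al. (2024), who first imitate a state distribution and then use the result to start policy search. Their main guarantee assumes that some policy generates this distribution, and they give examples of what fails otherwise. We keep their two phases but do not try to match the expert in the first. Our analysis of that phase borrows the truncation of occupancies from work on policy covers (Agarwal et al., 2020; Huang et al., 2023; Amortila et al., 2024). We know of no earlier result that determines the cost of exploration as a function of the divergence or of the observation noise.

#### Interlude: Policy Search from a Roll-In Distribution

A *regression call at accuracy $\eta$* is given a sampler of pairs $(x,y)$ with $y\in[0,1]$. It returns a $[0,1]$-valued function $\hat g$, and it is *accurate* if $\mathrm E(\hat g(x)-\mathrm E[y|x])^2\le\eta$. Each instance in $\mathcal M$ determines one candidate for $\mathrm E[y|x]$. By the standard bound for realizable least squares over a finite class, $O(\ln(|\mathcal M|/\delta)/\eta)$ fresh samples make a call accurate with probability $1-\delta$. We use $\mathcal M$ in no other way.

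Training a discriminator is such a call. We toss a fair coin $y$ and draw $x$ from $p$ if $y=1$ and from $q$ otherwise. Then $\mathrm E[y|x]=p(x)/(p(x)+q(x))$.

Let $\rho$ be a state distribution that the agent can reach. For a reward $r:\mathcal S\to[0,1]$, let $Q^\pi_r(s,a)=(1-\gamma)\mathrm E^\pi[\sum_t\gamma^tr(s_t)\mid s_0=s,a_0=a]$. The reward after a geometric number of steps is an unbiased label for it.

> **Algorithm 1: Search$(\rho)$**
>
> Start from the uniform policy $\pi_1$. For $k=1,\dots,K$:
> 1. Choose a reward $r_k:\mathcal S\to[0,1]$, which may depend on $\pi_k$.
> 2. Estimate $\hat Q_k\approx Q^{\pi_k}_{r_k}$ at accuracy $\eta$, with $s\sim\rho$ and $a$ uniform.
> 3. Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\sqrt{8\ln A/K}\,\hat Q_k(s,a)\big)$.
>
> Return the uniform mixture of $\pi_1,\dots,\pi_K$.

Step 3 is the actor update of O-NAIL (Arenz and Neumann, 2020) with a smaller step size. We do not use their improvement lemma for unit steps. By the chain rule, their step-based surrogate equals the negative reverse KL *plus* the KL between the new and old state distributions, so it is not a lower bound as stated. We use a regret bound instead.

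A *flow* is a measure $\nu(s,a)$ of mass at most one whose state marginal satisfies

$$\nu(s)\le(1-\gamma)p_0(s)+\gamma\sum_{s',a'}\nu(s',a')P(s|s',a').$$

The occupancy of a policy that is stopped early is a flow.

**Lemma 1.** *Let $\xi\in(0,1)$, $W\ge1$, $K=\lceil2H^2\ln A/\xi^2\rceil$ and $\eta=\xi^3/(16H^2AW)$. If the calls in Algorithm 1 are accurate, then every flow with $\nu(s)\le W\rho(s)$ for all $s$ satisfies*

$$\frac1K\sum_k\langle\nu-d^{\pi_k},r_k\rangle\le\xi.$$

*Proof.* See Appendix A. This is the argument of Kakade and Langford (2002) and Even-Dar et al. (2009), applied to flows. ∎

## 3 The Sample Complexity of Matching Observations

**Theorem 1.** *Let $Z$ be unbounded with visibility $\alpha$, and let $y_D+\epsilon<1$. The following holds as $H\to\infty$.*

*(a) If $f$ is superlinear and $\alpha>0$, then*

$$\ln N^\star(H)=(1+o(1))\,m_H\ln A+O(\ln H),\qquad m_H=\min\Big\{m:\ \sum_{j=1}^m\psi(A^j)\ge\frac{HD}{\alpha\epsilon}\Big\}.$$

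*(b) In all other cases,*

$$\ln N^\star(H)=(1+o(1))\,H\ln A\cdot\ln\min\Big\{\frac1\epsilon,\ 1+\frac{y_D}{\alpha\epsilon}\Big\},$$

*where the second entry of the minimum is $\infty$ if $\alpha=0$.*

*The upper bounds hold for every $Z$. The lower bounds hold even if the learner knows $q$ and may start episodes in any state.*

To understand $m_H$, suppose that the best policy takes $m$ consecutive decisions about which the demonstrations are uninformative. Its density ratio then grows like $A,A^2,\dots,A^m$. The detour matters if it affects an $\epsilon$-fraction of the episodes. Each of its steps has weight $1/H$ and is seen with probability $\alpha$. Thus $m_H$ is roughly the longest relevant detour that the budget $D$ can pay for.

We derive the two bounds below and combine them in Appendix G.

### 3.1 An Upper Bound

Fix $m,L\ge1$ and a decoder as in Eq. 3. We turn an expert observation $o$ into a state by returning $s$ with probability $\Gamma(o,s)/L$, and a fixed state with the remaining probability. The resulting *guide* $\mu$ satisfies

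$$L\mu(s)\ge\sum_oq(o)\Gamma(o,s). \tag{4}$$

The guide need not be reachable, and we only use it to train discriminators.

For a policy $\pi$, let $w=d^\pi/\mu$, with $0/0=0$. On a trajectory of $\pi$, the first long detour is completed at time

$$\tau=\min\{t\ge m:\ w(s_{t-\ell})>A^{m+1-\ell}\text{ for all }\ell=1,\dots,m\}.$$

The occupancy that $\pi$ accumulates from then on is $\Lambda_m(\pi)=\mathrm E^\pi[\gamma^\tau]$, where $\gamma^\infty=0$. The first phase of our algorithm learns to reach almost everything else.

For a tolerance $\zeta\in(0,\epsilon/5)$, set

$$T=\lceil H\ln(2/\zeta)\rceil,\qquad \xi=\frac{\zeta}{36HT},\qquad W=\frac{2A^{m+1}(m+1)(T+1)}{\xi},$$

and take $K$ and $\eta$ from Lemma 1. Let $U$ be the state transition kernel under uniform actions. Given reachable state distributions $\bar d_{-1}=p_0,\bar d_0,\dots,\bar d_{i-1}$, define

$$\rho_i=\frac1{(i+1)(m+1)}\sum_{u=-1}^{i-1}\sum_{\ell=0}^m\bar d_uU^\ell.$$

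Finally, let $R_i=(1-\zeta)^iD$, and let $I\ge0$ be the first index with $R_I<f(1-\zeta)$.

> **Algorithm 2: Cover and Match**
>
> 1. For $i=0,\dots,T-1$, run Search$(\rho_i)$. In round $k$, estimate the discriminator $\hat c_k\approx d^{\pi_k}/(d^{\pi_k}+\mu)$ at accuracy $\eta$ and use the reward $r_k=\mathbf 1\{\hat c_k\le2\xi\}$. Let $\bar d_i$ be the state distribution of the returned mixture.
> 2. For $i=0,\dots,I$, run Search$(\rho_T)$. In round $k$, apply Lemma 4 to $p^{\pi_k}$ with radius $R_i$ to obtain $(\phi_k,\hat\Delta_k)$, and use the reward $r_k(s)=\sum_oZ(o|s)\phi_k(o)$. Accept $i$ if $\frac1K\sum_k\hat\Delta_k\le\epsilon-2\zeta$.
> 3. Return the mixture found for the largest accepted $i$, or any policy if there is none.

**Lemma 2.** *If the calls in step 1 are accurate, then for every policy $\pi$ there is a flow $\nu$ with $\nu(s)\le d^\pi(s)$, $\nu(s)\le W\rho_T(s)$, and mass at least $1-\Lambda_m(\pi)-\zeta$.*

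*Proof.* See Appendix B. The reward in step 1 marks states that the current policy visits much less often than the guide, so the current policy collects almost none of it. By Lemma 1, no covered flow collects much of it either. This extends the coverage by one time step per stage. ∎

Next we show that a small divergence between observations rules out long detours.

**Lemma 3.** *If $D_f(p^\pi\|q)\le D$, then $\Lambda_m(\pi)\le\gamma^m$. If also $\alpha_L>0$, then*

$$\Lambda_m(\pi)\le\frac{HD}{\alpha_L\sum_{j=1}^m\psi(\alpha_LA^j/L)}, \tag{5}$$

$$\Lambda_m(\pi)\le\frac{Y(L/A^j)}{\alpha_L(\gamma^{-(m+1-j)}-1)}\qquad\text{for }1\le j\le m. \tag{6}$$

*Proof.* See Appendix C. ∎

The second phase needs a bounded reward that separates the agent from $\mathcal B_R(q)$. A discriminator whose accuracy does not depend on the horizon suffices.

**Lemma 4.** *For $R,\zeta>0$ there is $\omega=\omega(f,R,\zeta)>0$ with the following property. Given samplers for $p$ and $q$, one accurate regression call at accuracy $\omega^2/16$ and $O(\omega^{-3}\ln(2/\delta))$ further samples yield a function $\phi:\mathcal O\to[0,1]$ and a number $\hat\Delta$ such that, with probability $1-\delta$,*

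$$\Delta_R(p)\le\hat\Delta+\zeta\qquad\text{and}\qquad\langle p'-p,\phi\rangle\ge\hat\Delta-\zeta\quad\text{for all }p'\in\mathcal B_R(q).$$

*Proof.* See Appendix D. We group observations by the output of the discriminator and solve a small convex problem on the two histograms. ∎

**Theorem 2.** *Suppose that some policy has $D_f(p^\pi\|q)\le D$, and that all such policies satisfy $\Lambda_m(\pi)\le\epsilon-5\zeta$. Algorithm 2 makes $C\operatorname{poly}(H,A)$ regression calls and succeeds whenever its estimates are accurate. For a finite class $\mathcal M$, it succeeds with probability $1-\delta$ using*

$$C\,A^m\operatorname{poly}(H,A,m)\ln(2|\mathcal M|/\delta)$$

*samples. The polynomials have absolute degree, and $C$ depends only on $f$, $D$ and $\zeta$.*

*Proof.* Let $i^\star\le I$ be the largest index for which some policy $\pi$ has $p^\pi\in\mathcal B_{R_{i^\star}}(q)$. Let $\nu$ be the flow that Lemma 2 provides for this policy. In the run for $i^\star$, Lemmas 4, 2 and 1 give

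$$\frac1K\sum_k\hat\Delta_k\le\zeta+\frac1K\sum_k\langle d^\pi-d^{\pi_k},r_k\rangle\le2\zeta+\Lambda_m(\pi)+\frac1K\sum_k\langle\nu-d^{\pi_k},r_k\rangle\le\epsilon-2\zeta.$$

So the returned index is at least $i^\star$. Since $\Delta_R$ is convex and nonincreasing in $R$, Lemma 4 gives $\Delta_{R_{i^\star}}(p^{\hat\pi})\le\epsilon-\zeta$.

It remains to show that every $p\in\mathcal B_{R_{i^\star}}(q)$ is within $\zeta$ of $\mathcal B_{D^\star}(q)$. If $i^\star<I$, then $D^\star\ge(1-\zeta)R_{i^\star}$, so $(1-\zeta)p+\zeta q\in\mathcal B_{D^\star}(q)$ by convexity. If $i^\star=I$, we use $\mathrm{TV}(p,q)=\mathrm E_q(1-p/q)_+$. Jensen's inequality gives $f(1-\mathrm{TV}(p,q))\le D_f(p\|q)<f(1-\zeta)$, so $p$ is within $\zeta$ of $q$ itself.

There are $2K(T+I+1)$ regression calls, and $1/\eta\le A^m\operatorname{poly}(H,A,m,1/\zeta)$. A union bound gives the number of samples. ∎

### 3.2 A Matching Lower Bound

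The lower bound hides a tree in the MDP, a classical device (Kakade, 2003). The difficulty is to hide it as cheaply as Lemma 3 allows, for an observation model that we do not get to choose. Individual states may be too easy to recognize, so we represent each node of the tree by a distribution over states. We call $v$ *admissible* if $\alpha<v<1$ or $v=1$.

**Lemma 5.** *Let $Z$ be unbounded, $v$ admissible, $n\ge1$ and $\iota\in(0,1)$. There are distributions $\lambda_1,\dots,\lambda_n$ on $\mathcal S$ with disjoint finite supports, two further states $s_+$ and $s_-$, a distribution $u$ on $\mathcal O$, and a set $E\subset\mathcal O$ such that*

$$Z\lambda_i\ge(1-v)u,\qquad (Z\lambda_i)(E)\ge v-\iota\qquad\text{for all }i,$$

$$u(E)\le\iota,\qquad Z(E|s_+)\le\iota,\qquad Z(E|s_-)\ge1-\iota.$$

*Proof.* See Appendix E. We split a prior that is hard to decode into random pieces. The observations on which list decoding fails are then distributed almost identically for all pieces, and $u$ plays the role of an erasure symbol. Related decompositions into a common part and nearly disjoint parts are known in the geometry of $L_1$ (Kadec and Pełczyński, 1962; Dor, 1975). ∎

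**Proposition 1.** *Let $Z$ be unbounded, $v$ admissible, $\beta\in(0,1]$, $k\ge1$ and $y=v\beta(1-\gamma^k)$. There are $A^k$ instances with a common $q$, each of which has a policy with divergence at most*

$$f(1-y)+\frac{v\beta}H\sum_{j=0}^{k-1}\gamma^j\psi(HA^j). \tag{7}$$

*If this is at most $D$, every learner that succeeds with probability $2/3$ on all of them needs at least $\frac23cA^k-1$ episodes, where*

$$c=y+\beta\gamma^k-\epsilon-Y(2/H)-1/H.$$

*This remains true if episodes may start in any state.*

*Proof.* See Appendix F. ∎

## 4 Instances of the Characterization

### 4.1 Polynomial Sample Complexity

**Corollary 1.** *Under the assumptions of Theorem 1, $N^\star(H)$ is polynomially bounded if and only if*

$$\alpha>0\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{\ln f(t)}{\ln t}>1.$$

*Proof.* In case (b) the complexity is exponential. In case (a) it is polynomial exactly when $m_H=O(\ln H)$. This means that $\sum_{j\le m}\psi(A^j)\ge e^{\kappa m}$ for some $\kappa>0$ and all large $m$. The sum lies between $\psi(A^m)$ and $m\psi(A^m)$, and $\psi$ is monotone. So the condition is equivalent to $\psi(t)\ge t^{\kappa'}$ for some $\kappa'>0$ and all large $t$. ∎

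For the $\chi^2$-divergence, $f(t)=(t-1)^2$, the bound is polynomial in all parameters. Take $\zeta=\epsilon/10$. Since $\psi(t)\ge t-2$, Eq. 5 shows that it suffices to have

$$A^m\ge\frac L{\alpha_L}\Big(2+\frac{2HD}{\alpha_L\epsilon}\Big).$$

Both $I$ and $1/\omega$ are polynomially bounded in $D$ and $1/\zeta$ (Appendix D). Theorem 2 therefore uses $\operatorname{poly}(H,A,L,1/\alpha_L,D,1/\epsilon)\ln(2|\mathcal M|/\delta)$ samples.

### 4.2 The Reverse KL and Divergences of Linear Growth

For the reverse KL, $\sum_{j\le m}\psi(A^j)=\frac12m^2\ln A+O(m)$. For $\alpha>0$, Theorem 1 gives

$$N^\star(H)=\exp\Big((1+o(1))\sqrt{2HD\ln A/(\alpha\epsilon)}\Big).$$

Thus the objective of Arenz and Neumann (2020) cannot be optimized with polynomially many samples in general, but it can be optimized with subexponentially many.

The Jensen-Shannon divergence, the squared Hellinger distance, total variation and the forward KL all have $\psi(\infty)<\infty$ and fall under case (b). For example, $y_D=D$ for total variation and $y_D=1-e^{-D}$ for the forward KL. The complexity is exponential for every fixed $D>0$ covered by the theorem, even without noise.

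### 4.3 Observation Models

- **Additive noise.** If $\mathcal S=\mathcal O=\mathbb Z^n$ and the noise has a fixed distribution, then $\alpha=1$. The decoder lists the $L$ most likely displacements. Such noise does not change the formulas of the noiseless case.
- **Features.** If $o$ is a deterministic function of $s$, then $\alpha=1$ when the preimages have bounded size, and $\alpha=0$ otherwise.
- **Occlusion.** Suppose that the sensor reports the state with probability $v(s)$ and a blank otherwise. Then $\alpha=\liminf_sv(s)$, along any enumeration of the infinitely many states. On a blank, the decoder can list finitely many exceptional states, but only a vanishing fraction of a large uniform prior.

## 5 Discussion

Mode-seeking divergences are usually recommended because they keep the agent in regions that the expert has visited. Theorem 1 shows that the same property controls how much the agent has to explore. Polynomial sample complexity requires a price $\psi$ that grows like a power of the density ratio. The logarithmic price of the reverse KL permits detours of order $\sqrt H$, and a bounded price permits detours of order $H$. Noise reduces the price by the factor $\alpha$.

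### 5.1 Limitations and Future Work

Table 1 compares worst cases over different sets of instances, because a bound on the $\chi^2$-divergence is a stronger promise than a bound on the Jensen-Shannon divergence. It does not say that changing the loss makes a given instance easier.

Theorem 1 is asymptotic in $H$ with the other parameters fixed, although Theorem 2 and Proposition 1 are not. We have not optimized the polynomial factors, which are large. The algorithm is efficient only relative to its regression calls, and it needs them to be accurate for all discriminators and Q-functions that it encounters. A finite model class ensures this statistically, but we do not analyze misspecified function classes. We also assume finitely many actions and a known observation model. Observations of whole trajectories are not covered.

## Appendix A: Proof for Lemma 1

Write $Q_k=Q^{\pi_k}_{r_k}$ and $V_k(s)=\sum_a\pi_k(a|s)Q_k(s,a)$, and define $\hat V_k$ from $\hat Q_k$ in the same way. We have $(1-\gamma)r_k=Q_k-\gamma PV_k$ and $\langle p_0,V_k\rangle=\langle d^{\pi_k},r_k\rangle$. Since $V_k\ge0$, the flow inequality implies

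$$\langle\nu-d^{\pi_k},r_k\rangle\le H\sum_{s,a}\nu(s,a)\big(Q_k(s,a)-V_k(s)\big).$$

In every state, step 3 runs exponential weights on gains in $[0,1]$. Its regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that, for every $a$,

$$\sum_k\big(\hat Q_k(s,a)-\hat V_k(s)\big)\le\sqrt{K\ln A/2}.$$

By the Cauchy-Schwarz inequality and $\nu\le W\rho$,

$$\sum_s\nu(s)\max_a|Q_k-\hat Q_k|(s,a)\le\sqrt{AW\eta}.$$

The average in the lemma is therefore at most $H\sqrt{\ln A/(2K)}+2H\sqrt{AW\eta}\le\xi$. ∎

## Appendix B: Proof for Lemma 2

Fix an accurate run of step 1. All probabilities below refer to an independent trajectory of $\pi$. Define

$$B_i=\{s: w(s)\le A^m,\ \bar d_i(s)<\xi\mu(s)/2\},\qquad \mathcal E_t=\{\tau>t\}\cap\bigcap_{0\le u<t}\{s_u\notin B_u\}$$

for $0\le i<T$ and $0\le t\le T$. For $0\le i\le T$, let

$$\nu_i(s,a)=(1-\gamma)\sum_{t=0}^i\gamma^t\Pr(\mathcal E_t,\,s_t=s,\,a_t=a).$$

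The events $\mathcal E_t$ are decreasing, and $\mathcal E_t$ is determined by $s_0,\dots,s_{t-1}$. Hence $\nu_i$ is a flow, and $\nu_i(s)\le d^\pi(s)$.

**Step 1: $\nu_i\le W\rho_i$.** Under any policy, the probability of moving from $s'$ to $s$ in $\ell$ steps is at most $A^\ell U^\ell(s|s')$. So the term of $\nu_i(s)$ for a time $t<m$ is at most $A^m(p_0U^t)(s)$.

Now let $m\le t\le i$. On $\mathcal E_t$ there is an $\ell\in\{1,\dots,m\}$ for which $s'=s_{t-\ell}$ satisfies $w(s')\le A^{m+1-\ell}\le A^m$. As $s'\notin B_{t-\ell}$, such a state satisfies

$$(1-\gamma)\gamma^t\Pr(s_{t-\ell}=s')\le d^\pi(s')\le A^{m+1-\ell}\mu(s')\le\frac2\xi A^{m+1-\ell}\,\bar d_{t-\ell}(s').$$

Summing over $\ell$ and $s'$, the term for time $t$ is at most

$$\frac2\xi A^{m+1}\sum_{\ell=1}^m(\bar d_{t-\ell}U^\ell)(s).$$

In the sum over $t\le i$, each component $\bar d_uU^\ell$ of $\rho_i$ appears at most once. This gives $\nu_i\le W\rho_i$.

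**Step 2: $\nu_i(B_i)\le18\xi$ for $i<T$.** In stage $i$, write $d_k=d^{\pi_k}$, $c_k=d_k/(d_k+\mu)$ and $G_k=\{|\hat c_k-c_k|>\xi\}$. Markov's inequality gives

$$(d_k+\mu)(G_k)\le2\eta/\xi^2\le\xi A^{-m}.$$

Outside $G_k$, a reward of one implies $d_k\le3\xi(d_k+\mu)$. Hence $\langle d_k,r_k\rangle\le7\xi$. By Step 1 and Lemma 1,

$$\frac1K\sum_k\langle\nu_i,r_k\rangle\le8\xi.$$

If $s\in B_i$, then $d_k(s)\le\xi\mu(s)$ for at least half of the rounds. In those rounds $c_k(s)\le\xi$, so $r_k(s)=1$ or $s\in G_k$. Also $\nu_i\le A^m\mu$ on $B_i$. Therefore

$$\nu_i(B_i)\le\frac2K\sum_k\big(\langle\nu_i,r_k\rangle+A^m\mu(G_k)\big)\le18\xi.$$

**Step 3: the mass of $\nu_T$.** Let $\sigma$ be the first $t\le T$ at which $\mathcal E_t$ fails, or $T+1$ if there is none. The mass of $\nu_T$ is $1-\mathrm E\gamma^\sigma$. If $\sigma\le T$, then either $\sigma=\tau$, or $\mathcal E_{\sigma-1}$ holds and $s_{\sigma-1}\in B_{\sigma-1}$. Thus

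$$\mathrm E\gamma^\sigma\le\Lambda_m(\pi)+\gamma^{T+1}+H\sum_{i<T}\nu_i(B_i)\le\Lambda_m(\pi)+\frac\zeta2+18HT\xi=\Lambda_m(\pi)+\zeta.$$

The flow $\nu=\nu_T$ has the claimed properties. ∎

## Appendix C: Proof for Lemma 3

The first bound holds because $\tau\ge m$. Write $d=d^\pi$ and $p=p^\pi$.

**Proof of Eq. 5.** The function $h(x)=\psi(1/x)$ equals $xf(1/x)$ on $(0,1]$ and vanishes on $[1,\infty)$. It is convex and nonincreasing. Let $J(s,o)=d(s)Z(o|s)\Gamma(o,s)$. Since $f\ge0$ and $\sum_sJ(s,o)\le p(o)$,

$$D\ge\sum_{s,o}J(s,o)\,h\big(q(o)/p(o)\big),$$

where only observations with $p(o)>0$ are included. For fixed $s$, Eq. 3 gives $\sum_oJ(s,o)\ge\alpha_Ld(s)$. Since $d(s)Z(o|s)\le p(o)$, Eq. 4 gives $\sum_oJ(s,o)q(o)/p(o)\le L\mu(s)$. Applying Jensen's inequality for each $s$ yields

$$D\ge\alpha_L\sum_sd(s)\,\psi\big(\alpha_Lw(s)/L\big)=\frac{\alpha_L}H\,\mathrm E^\pi\sum_t\gamma^t\psi\big(\alpha_Lw(s_t)/L\big).$$

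On $\{\tau<\infty\}$, keep only the $m$ times before $\tau$. Their discounts are at least $\gamma^\tau$, and their ratios $w$ exceed $A,\dots,A^m$. This proves Eq. 5.

**Proof of Eq. 6.** Let $S=\{w>A^j\}$ and $\phi(o)=\sup_{s\in S}\Gamma(o,s)$. By Eqs. 3 and 4,

$$\langle p,\phi\rangle\ge\alpha_Ld(S),\qquad\langle q,\phi\rangle\le L\mu(S)\le L/A^j.$$

Hence $d(S)\le Y(L/A^j)/\alpha_L$. The $m+1-j$ states before time $\tau$ lie in $S$, so

$$d(S)\ge(1-\gamma)\,\mathrm E^\pi\sum_{\ell=1}^{m+1-j}\gamma^{\tau-\ell}=\Lambda_m(\pi)\big(\gamma^{-(m+1-j)}-1\big).\qquad∎$$

## Appendix D: Proof for Lemma 4

**Stability of divergence balls.** We first show that for $R>0$ and $\kappa\in(0,1)$ there is $\omega>0$ such that, whenever $\mathrm{TV}(q,q')\le\omega$, every $p\in\mathcal B_R(q)$ is within $\kappa$ of some $p'\in\mathcal B_R(q')$.

Suppose that $f$ is superlinear. Consider the kernel that keeps $o$ with probability $\min\{1,q'(o)/q(o)\}$, read as one if $q(o)=0$, and otherwise resamples from the normalization of $(q'-q)_+$. It maps $q$ to $q'$. By data processing, it maps $p$ to some $p'\in\mathcal B_R(q')$. For $t>1$, the set $\{p>tq\}$ has $p$-mass at most $R/\psi(t)$. Hence

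$$\mathrm{TV}(p,p')\le R/\psi(t)+t\omega.$$

Choose $t$ with $\psi(t)\ge2R/\kappa$, and let $\omega=\kappa/(2t)$. For the $\chi^2$-divergence, $t=2+2R/\kappa$ suffices.

Suppose instead that $\psi(\infty)<\infty$. The function $G(x,z)=z f(\kappa+(1-\kappa)x/z)$ extends continuously to $[0,\infty)^2$ and is homogeneous of degree one. By uniform continuity on the simplex, there is a constant $C$ such that

$$|G(x,z)-G(x,z')|\le\frac{\kappa R}6(x+z+z')+C|z-z'|.$$

Let $p'=(1-\kappa)p+\kappa q'$. By convexity, $\sum_oG(p(o),q(o))\le(1-\kappa)R$. Therefore

$$D_f(p'\|q')=\sum_oG(p(o),q'(o))\le(1-\kappa)R+\kappa R/2+2C\omega,$$

which is at most $R$ for small $\omega$.

**Construction.** We may assume $\zeta<1$. Take $\omega\le\zeta/2$ as above for $\kappa=\zeta/2$. Estimate $c=p/(p+q)$ by $\hat c$ at accuracy $\omega^2/16$. Divide $[0,1]$ into $\lceil4/\omega\rceil$ equal intervals, and bin the observations by the value of $\hat c$. The stated number of fresh samples gives, with probability $1-\delta$, histograms $\hat p$ and $\hat q$ that are within $\omega/2$ of the binned distributions.

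Let $\hat\Delta$ be the distance from $\hat p$ to the compact convex set $\mathcal B_R(\hat q)$ of distributions on the bins. By the minimax theorem, there is a $[0,1]$-valued function $\phi$ of the bin with

$$\langle z-\hat p,\phi\rangle\ge\hat\Delta\qquad\text{for all }z\in\mathcal B_R(\hat q).$$

**Analysis.** Let $M=(p+q)/2$. Let $\mathcal K$ be the kernel that maps a bin to $M$ conditioned on that bin, defined arbitrarily on bins of mass zero. Binning and then applying $\mathcal K$ maps $p=2cM$ to $2\bar cM$, where $\bar c=\mathrm E_M[c\mid\text{bin}]$. This changes $p$ in total variation by

$$\mathrm E_M|c-\bar c|\le\|c-\bar c\|_{L_2(M)}\le\|c-\hat c\|_{L_2(M)}+\omega/4\le\omega/2,$$

because $\bar c$ is the best approximation of $c$ that is constant on bins. The same holds for $q$. Hence $\mathrm{TV}(p,\hat p\mathcal K)\le\omega$ and $\mathrm{TV}(q,\hat q\mathcal K)\le\omega$.

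Let $z\in\mathcal B_R(\hat q)$ be closest to $\hat p$. Then $z\mathcal K$ lies in $\mathcal B_R(\hat q\mathcal K)$, so it is within $\zeta/2$ of $\mathcal B_R(q)$ by stability. This gives $\Delta_R(p)\le\omega+\hat\Delta+\zeta/2\le\hat\Delta+\zeta$.

Conversely, any $p'\in\mathcal B_R(q)$ is within $\zeta/2$ of some $p''\in\mathcal B_R(\hat q\mathcal K)$. Binning maps $\hat q\mathcal K$ to $\hat q$, so it maps $p''$ into $\mathcal B_R(\hat q)$. This gives $\langle p'-p,\phi\rangle\ge\hat\Delta-\zeta/2-\omega/2\ge\hat\Delta-\zeta$. ∎

## Appendix E: Proof for Lemma 5

Choose $0<\delta\le\iota/7$, with $3\delta\le v-\alpha$ if $v<1$. We call a state *far* from a finite set $F\subset\mathcal O$ if $Z(F|s)\le\delta$. There are infinitely many such states. To avoid finitely many given states, enlarge $F$ until it has probability above $1/2$ under each of them, and use that $Z$ is unbounded.

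**Step 1: a common part.** Let $v<1$. We show that for every $N$ there are $N$ distributions $\lambda_i$ with disjoint finite supports, and a distribution $u$, such that

$$Z\lambda_i\ge(1-\alpha-3\delta)u. \tag{8}$$

Let $M=\lceil2N/\delta\rceil$ and $L\ge M^3/\delta^2$. Since $\alpha_L\le\alpha$, there is a finitely supported prior $\lambda$ for which the best list of size $L$ succeeds with probability at most $\alpha+\delta$. For each $o$, set the $L$ largest of the numbers $\lambda(s)Z(o|s)$ to zero, and call the resulting array $J(s,o)$. It has total mass at least $1-\alpha-\delta$, and $J(s,o)\le(Z\lambda)(o)/L$.

Color the states independently and uniformly with $M$ colors, and define

$$u_i(o)=M\sum_{s\text{ of color }i}J(s,o).$$

This variable has mean $\bar u(o)=\sum_sJ(s,o)$ and variance at most $M\sum_sJ(s,o)^2\le M(Z\lambda)(o)^2/L$. Hence

$$\mathrm E\sum_{i=1}^M\|u_i-\bar u\|_1\le M\sqrt{M/L}\le\delta.$$

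Fix a coloring for which the sum is at most $\delta$. The pointwise minimum $\min_iu_i$ then has mass at least $1-\alpha-2\delta>0$. Let $u$ be its normalization.

The restrictions of $M\lambda$ to the color classes have average mass one. By Markov's inequality, at least $M\delta/(1+\delta)\ge N$ of them have mass at most $1+\delta$. Their images under $Z$ dominate $\min_iu_i$, so they are nonzero. Normalizing them gives Eq. 8.

**Step 2: separating the rest from $u$.** We now construct $\lambda_1,\dots,\lambda_n$, $u$ and a finite set $F$ with

$$Z\lambda_i\ge(1-v)u,\qquad u(F)\ge1-2\delta,\qquad(Z\lambda_i)(F)\le1-v+6\delta. \tag{9}$$

For $v=1$, take any $u$, a large finite set $F$, and point masses on distinct states that are far from $F$.

For $v<1$, choose $L_0$ with $\alpha_{L_0}\ge\alpha-\delta$ and a corresponding decoder $\Gamma$. Apply Step 1 with $N\ge nL_0/\delta^2$, and let $\phi_i(o)=\max_{s\in\operatorname{supp}\lambda_i}\Gamma(o,s)$. Since the supports are disjoint, $\sum_i\phi_i\le L_0$. Keep the $n$ indices with the smallest values $\langle u,\phi_i\rangle$. These values sum to at most $\delta^2$.

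By Markov's inequality, there is a finite set $F$ with $u(F)\ge1-2\delta$ on which every retained $\phi_i$ is at most $\delta$. Since $\langle Z\lambda_i,\phi_i\rangle\ge\alpha-\delta$, we have $(Z\lambda_i)(F)\le1-\alpha+2\delta$. Scale each $\lambda_i$ by $(1-v)/(1-\alpha-3\delta)\le1$, and put its remaining mass on a new state that is far from $F$. The resulting distributions satisfy Eq. 9.

**Step 3: the two further states.** Take a finite $F'\supset F$ with $(Z\lambda_i)(F')\ge1-\delta$ for all $i$. Let $s_+$ be a new state that is far from $F'$. Choose a finite set $F_+$, disjoint from $F'$, with $Z(F_+|s_+)\ge1-2\delta$. Let $s_-$ be a new state that is far from $F\cup F_+$.

The set $E=\mathcal O\setminus(F\cup F_+)$ satisfies $(Z\lambda_i)(E)\ge v-7\delta$, $u(E)\le2\delta$, $Z(E|s_+)\le2\delta$ and $Z(E|s_-)\ge1-\delta$. ∎

## Appendix F: Proof for Proposition 1

**The dynamics.** Consider the $A$-ary tree whose nodes are the action sequences of length $0,\dots,k-1$. Apply Lemma 5 with $\iota=1/H$ and one distribution $\lambda_x$ for each node $x$. Whenever the agent enters $x$, its state is drawn from $\lambda_x$. The supports are disjoint, so the state identifies the node.

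An episode starts at the root with probability $\beta$, and in $s_+$ otherwise. Actions move the agent down the tree. Each instance is indexed by a sequence $\theta$ of $k$ actions. The $k$-th action leads to $s_+$ if the whole sequence equals $\theta$, and to $s_-$ otherwise. All states outside the tree are absorbing.

**The expert.** We first define an idealized observation. At node $x$, it is the symbol $x$ with probability $v$ and a blank otherwise. At $s_\pm$, it is the symbol $\pm$. The true observation distribution of any policy is the image of its idealized one under the kernel

$$\text{blank}\mapsto u,\qquad x\mapsto\frac{Z\lambda_x-(1-v)u}v,\qquad\pm\mapsto Z(\cdot|s_\pm).$$

Let $\tilde p_U$ be the idealized distribution of the uniform policy. It does not depend on $\theta$. Let $\tilde p_\theta$ be that of the policy that plays $\theta$. It has mass $y$ on the node symbols. Its remaining part is $(1-y)z$ for a distribution $z$ on $\{\text{blank},+\}$ that does not depend on $\theta$. We define $q$ as the image of

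$$\tilde q=\tfrac1H\tilde p_U+\big(1-\tfrac1H\big)z.$$

By Lemma 5, $q(E)\le2/H$.

**A good policy.** Play the uniform policy with probability $1/H$, and play $\theta$ otherwise. The idealized distribution is $\tilde p=\frac1H\tilde p_U+(1-\frac1H)\tilde p_\theta$. We bound its divergence from $\tilde q$ symbol by symbol.

- At the symbol $-$ and at nodes off the path of $\theta$, the ratio $\tilde p/\tilde q$ is one.
- On $\{\text{blank},+\}$, the ratio lies in $[1-y,1]$. These symbols contribute at most $f(1-y)$ together.
- At the node of depth $j$ on the path, the ratio lies in $[1,HA^j]$ and $\tilde p\le v\beta\gamma^j/H$. This node contributes at most $v\beta\gamma^j\psi(HA^j)/H$.

Data processing now gives Eq. 7.

**Success requires finding $\theta$.** Let $h$ be the probability that $\hat\pi$ plays $\theta$ when it starts at the root. Every policy has occupancy $\beta(1-\gamma^k)$ in the tree, and $\hat\pi$ has occupancy $\beta\gamma^k(1-h)$ at $s_-$. Lemma 5 gives

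$$p^{\hat\pi}(E)\ge y+\beta\gamma^k-h-1/H.$$

Since $D^\star\le D$, every $p\in\mathcal B_{D^\star}(q)$ has $p(E)\le Y(2/H)$. A successful policy therefore has $h\ge c$.

Draw $\theta$ uniformly. The expert's observations are independent of $\theta$. An episode, wherever it starts, reveals at most whether one action sequence equals $\theta$. Regard a run of $\hat\pi$ from the root as one more guess. Until its first correct guess, the learner behaves as it would if every sequence led to $s_-$, in which case its guesses are independent of $\theta$. After $N$ episodes we thus have $\mathrm Eh\le(N+1)/A^k$. Success with probability $2/3$ requires $\mathrm Eh\ge2c/3$. ∎

## Appendix G: Proof for Theorem 1

Let $\Psi(m)=\sum_{j\le m}\psi(A^j)$. The ratio $\Psi(m)/m$ is nondecreasing. In case (a) it tends to infinity, so $m_H=o(H)$.

**Upper bounds.** Below, $\zeta$ is fixed and $m=O(H)$. Theorem 2 then gives $\ln N^\star\le m\ln A+C'\ln H$ for large $H$, with an absolute constant $C'$.

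In case (a), fix $\kappa>0$. Choose $L$ and $\zeta$ with $(1+\kappa)\alpha_L(\epsilon-5\zeta)\ge\alpha\epsilon$, and an integer $j_0$ with $A^{j_0}\ge L/\alpha_L$. For $m=j_0+\lceil(1+\kappa)m_H\rceil$,

$$\sum_{j\le m}\psi(\alpha_LA^j/L)\ge\Psi(m-j_0)\ge(1+\kappa)\frac{HD}{\alpha\epsilon}.$$

Eq. 5 gives $\Lambda_m\le\epsilon-5\zeta$. Since $\kappa$ is arbitrary, the upper bound follows.

In case (b), we use $\gamma\le e^{-1/H}$. By Lemma 3, the choice $m=\lceil H\ln(1/(\epsilon-5\zeta))\rceil$ always suffices. If $\alpha_L>0$, Eq. 6 shows that

$$m=j+\Big\lceil H\ln\Big(1+\frac{Y(L/A^j)}{\alpha_L(\epsilon-5\zeta)}\Big)\Big\rceil$$

also suffices, for any $j\ge1$. Divide by $H$ and let $H\to\infty$, $j\to\infty$, $L\to\infty$ and $\zeta\to0$, in this order. Eq. 2 gives the claimed constant.

**Lower bounds.** In each case we choose $v$, $\beta$ and $k=O(H)$ such that Eq. 7 is at most $D$ for large $H$, and

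$$\liminf_{H\to\infty}\,(y+\beta\gamma^k)>y_D+\epsilon.$$

The class in Proposition 1 then has size $A^k\le2^{H^2}$ for large $H$, and $c$ is bounded away from zero by Eq. 2. Hence $\ln N^\star\ge k\ln A-O(1)$.

*Superlinear $f$ and $\alpha>0$.* Fix $\kappa\in(0,1)$. Choose an admissible $v$ and $\beta\in(\epsilon,1)$ with $(1-\kappa)v\beta<\alpha\epsilon$. Let $j_0=\lceil\log_AH\rceil$ and $k=\lfloor(1-\kappa)m_H\rfloor-j_0$. If $k<1$, the bound is trivial. Otherwise,

$$\sum_{j<k}\psi(HA^j)\le\Psi(k-1+j_0)\le(1-\kappa)\Psi(m_H-1)<(1-\kappa)\frac{HD}{\alpha\epsilon}.$$

Since $k=o(H)$, we have $y\to0$ and $\beta\gamma^k\to\beta$. Both requirements hold, and $\kappa$ is arbitrary.

*Superlinear $f$ and $\alpha=0$.* Fix $\epsilon'\in(\epsilon,1)$. Let $\beta=1$, and let $k$ be the largest integer with $\gamma^k\ge\epsilon'$. Every $v\in(0,1]$ is admissible, so for each $H$ we can take $v$ small enough that Eq. 7 is at most $D$. We have $k\sim H\ln(1/\epsilon')$. Let $\epsilon'\downarrow\epsilon$.

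*Finite $\psi(\infty)$.* Choose an admissible $v>y_D/(1-\epsilon)$, which is possible because $y_D+\epsilon<1$. Choose $\epsilon'>\epsilon$ with $\beta=\epsilon'+y_D/v\le1$, and let $k$ be the largest integer with $\beta\gamma^k\ge\epsilon'$. Then $y\le y_D$ and $y\to y_D$. Eq. 7 is at most $f(1-y)+y\psi(\infty)\le D$, and

$$k\sim H\ln\Big(1+\frac{y_D}{v\epsilon'}\Big).$$

Let $\epsilon'\downarrow\epsilon$ and $v\to\max\{\alpha,\,y_D/(1-\epsilon)\}$. The logarithm tends to $\ln\min\{1+y_D/(\alpha\epsilon),\,1/\epsilon\}$. ∎
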